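# THE ORDERS OF CONVERGENCE OF INVERSE ITERATION WITH A MODIFIED RIGHT HAND SIDE AT A SIMPLE EIGENVALUE

Claude

*Autonomous unpublished manuscript*

**Abstract.**
Inverse iteration for an $n\times n$ problem $Ax=\lambda Mx$ is often run with the right hand side $Mx$ replaced by a vector $Z(\lambda)x$ that suits a preconditioned solver. Linear and quadratic convergence are both known to occur, and we ask what can happen in between. For exact solves, an algebraically simple eigenvalue and Lipschitz $Z$, we prove that the only orders strictly between 1 and 2 are the multinacci numbers $\phi_2=1.618\ldots,\ \phi_3=1.839\ldots,\ \ldots,\ \phi_n$. The order and the error constant are given by the first nonzero term of an explicit list of $n$ scalars. Each of these orders, and each real order from 2 upwards, is attained on every such problem by a suitable $Z$. For inexact solves we find the sharp power of the eigenvalue residual that the tolerance must follow to preserve the order $\phi_m$. As applications, we prove local convergence with any ILU preconditioner at the smallest eigenvalue of an irreducible nonsingular M-matrix. We also show that, for consistently ordered matrices with constant diagonal and $M=I$, rescaling an SOR preconditioner gives order at least $\phi_2$.

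*AMS subject classification:* Primary 65F15, Secondary 65F10, 65H10.

*Key words:* Inverse iteration, modified Newton method, order of convergence, preconditioning.

## 1 Introduction.

Our subject is the outer convergence of inverse iteration for the generalised eigenvalue problem $Ax=\lambda Mx$, with $A,M\in\mathbb C^{n\times n}$, when the systems solved have the form

$$(A-\lambda M)y=Z(\lambda)x. \tag{1.1}$$

The classical choice is $Z=M$. If a Krylov method with preconditioner $P$ is used, it can pay to take for $Z$ a multiple of $P$, because the preconditioned right hand side is then almost a null vector of the preconditioned matrix.

This device is due to Simoncini and Eldén [11]. It is analysed in [1] for symmetric problems and in [2] for nonsymmetric ones, and its effect on GMRES is studied in [4]. Freitag and Spence [5] observed that (1.1), with a fixed linear normalisation, defines a modified Newton method. They proved linear convergence when $Z(\lambda)x$ is close enough to $Mx$, and quadratic convergence when the difference is of the size of the error, as it is for their tuned preconditioner. Further convergence theory for inexact inverse iteration is given in [6] and [12], and exact linear convergence factors for other quasi-Newton eigensolvers are derived in [7] and [8].

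Here we ask which orders of convergence (1.1) can produce. As far as we know, this has not been considered before. Since $Z$ can be deformed continuously from a linearly convergent choice to a quadratically convergent one, one might expect all intermediate orders to appear, or none. Let $\phi_m$ be the positive root of

$$p^m=p^{m-1}+\dots+p+1,$$

so that $\phi_1=1$, $\phi_2\approx1.618$, $\phi_3\approx1.839$, $\phi_4\approx1.928$ and $\phi_m\uparrow2$. We prove that, at an algebraically simple eigenvalue and with exact solves, the set of finite orders produced by Lipschitz functions $Z$ is exactly

$$\{\phi_1,\phi_2,\dots,\phi_n\}\cup[2,\infty). \tag{1.2}$$

We do not assume that $Z$ is close to $M$. The same gaps below 2 appear with Rayleigh quotient shifts. No such gaps, valid for all $n$, exist above 2, even for polynomial $Z$.

The numbers $\phi_m$ are familiar as the orders of the secant method, Muller's method and their relatives [13], which are built to interpolate at $m$ stored points. Inverse iteration stores no earlier iterates. We shall see that the error in the eigenvector records the earlier shifts, and that below order 2 only one kind of product of shift errors can dominate. A restriction of a related kind is known in complex dynamics, where attraction rates of dominant superattracting germs in $\mathbb C^2$ are quadratic integers [3]. We do not use that theory.

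Section 2 sets up the algorithm and an exact error recurrence. Section 3 proves (1.2) and treats other shifts and inexact solves. Section 4 applies the results to ILU and SOR preconditioners, and shows that the order $\phi_2$ occurs on the test problem of [5]. Section 5 concludes, and an appendix contains two elementary facts about recurrences.

We use the 2-norm and assume exact arithmetic. Constants, including those implied by $O(\cdot)$, do not depend on the iteration number.

## 2 Inverse Iteration with a Modified Right Hand Side.

Let $n\ge2$ and let $(x_1,\lambda_1)$ be an algebraically simple finite eigenpair. Thus $A-\lambda_1M$ has rank $n-1$, and the left eigenvector $u_1$ can be scaled so that $u_1^HMx_1=1$. Let $c$ be a fixed vector with $c^Hx_1=1$. Our only assumption on $Z$ is that

$$Z(\lambda)=Z_1+O(|\lambda-\lambda_1|)\quad\text{as }\lambda\to\lambda_1. \tag{2.1}$$

The following method is Algorithm 3.1 of [5].

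**Algorithm 2.1.** *Choose $\lambda^{(0)}$ and $x^{(0)}$ with $c^Hx^{(0)}=1$. For $i=0,1,2,\dots$*

1. *Find $y^{(i)}$ such that $b^{(i)}:=(A-\lambda^{(i)}M)y^{(i)}$ satisfies*
$$\|b^{(i)}-Z(\lambda^{(i)})x^{(i)}\|\le\tau^{(i)}\|Z(\lambda^{(i)})x^{(i)}\|.$$
2. *Put $t_i=1/c^Hy^{(i)}$ and $x^{(i+1)}=t_iy^{(i)}$.*
3. *Put $\lambda^{(i+1)}=\lambda^{(i)}+t_i$.*

The solves are *exact* if all $\tau^{(i)}=0$. Write

$$\delta_i=\lambda^{(i)}-\lambda_1,\qquad \varepsilon_i=\|x^{(i)}-x_1\|+|\delta_i|.$$

We say that the iteration *terminates* if some $\delta_i=0$. A *convergent run* is an infinite sequence of iterates with all $\delta_i\neq0$ and $\varepsilon_i\to0$. Its *order* is its R-order in the sense of [10], namely

$$\liminf_{i\to\infty}|\log\varepsilon_i|^{1/i}\in[1,\infty].$$

The bordered matrix

$$J(\lambda)=\begin{bmatrix}A-\lambda M&-Mx_1\\ c^H&0\end{bmatrix}$$

is nonsingular at $\lambda_1$, because the eigenvalue is simple [5, Lemma 2.1]. Near $\lambda_1$ we may therefore define a holomorphic matrix $R(\lambda)$ and a holomorphic row vector $g(\lambda)$ by

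$$J(\lambda)^{-1}\begin{bmatrix}b\\0\end{bmatrix}=\begin{bmatrix}R(\lambda)b\\-g(\lambda)b\end{bmatrix}. \tag{2.2}$$

Then $g(\lambda_1)=u_1^H$. With $R=R(\lambda_1)$, the vector $v=Rb$ is the solution of

$$(A-\lambda_1M)v=b-(u_1^Hb)Mx_1,\qquad c^Hv=0.$$

Put

$$K=RZ_1,\qquad f^H=c^H-u_1^HZ_1,\qquad \gamma=u_1^HZ_1x_1. \tag{2.3}$$

**Lemma 2.1.** *There is a neighbourhood $\mathcal B$ of $(x_1,\lambda_1)$ with the following property. If $(x^{(i)},\lambda^{(i)})\in\mathcal B$ and $\delta_i\ne0$, then $A-\lambda^{(i)}M$ is nonsingular, and step (2) is defined if and only if $g(\lambda^{(i)})b^{(i)}\ne0$. In that case, with $\zeta_i=|\delta_i|+\tau^{(i)}$,*

$$x^{(i+1)}-x_1=t_iR(\lambda^{(i)})b^{(i)}=t_i\big(Kx^{(i)}+O(\zeta_i)\big), \tag{2.4}$$

$$\delta_i=-t_i\,g(\lambda^{(i)})b^{(i)}=-t_i\big(\gamma+O(\varepsilon_i+\zeta_i)\big), \tag{2.5}$$

$$\delta_{i+1}=t_i\big(1-g(\lambda^{(i)})b^{(i)}\big)=t_i\big(f^Hx^{(i)}+O(\zeta_i)\big). \tag{2.6}$$

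*Proof.* Drop the index $i$, and write an arbitrary vector as $y=(c^Hy)x_1+v$ with $c^Hv=0$. Since $(A-\lambda M)x_1=-\delta Mx_1$, the equation $(A-\lambda M)y=b$ is equivalent to

$$J(\lambda)\begin{bmatrix}v\\ \delta\,c^Hy\end{bmatrix}=\begin{bmatrix}b\\0\end{bmatrix}.$$

Its unique solution is given by $v=R(\lambda)b$ and $\delta\,c^Hy=-g(\lambda)b$. This proves the first two claims and the first equalities in (2.4) and (2.5). The first equality in (2.6) follows from $\delta_{i+1}=\delta_i+t_i$. For the estimates, use $b^{(i)}=Z_1x^{(i)}+O(\zeta_i)$ and $c^Hx^{(i)}=1$. ∎

The same identity with $y=x^{(i)}$ shows that the eigenvalue residual $r^{(i)}=(A-\lambda^{(i)}M)x^{(i)}$ satisfies

$$C^{-1}\varepsilon_i\le\|r^{(i)}\|\le C\varepsilon_i\quad\text{in }\mathcal B. \tag{2.7}$$

Apart from the borderline case $\operatorname{Re}\gamma=1/2$, the single number $\gamma$ decides whether the method converges.

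**Corollary 2.2.**

a) *Let $\operatorname{Re}\gamma>1/2$, and let the tolerances be small enough. Then every close enough starting guess leads to termination or to a convergent run, and $\varepsilon_i=O(\varepsilon_0)$.*

b) *If there is a convergent run with $\tau^{(i)}\to0$, then $\gamma\ne0$ and $\delta_{i+1}/\delta_i\to1-1/\gamma$. In particular, $\operatorname{Re}\gamma\ge1/2$.*

*Proof.* The condition $\operatorname{Re}\gamma>1/2$ means that $|1-1/\gamma|<\theta$ for some $\theta<1$. As long as $\varepsilon_i$ and $\tau^{(i)}$ are small, Lemma 2.1 shows that the step is defined, that $|\delta_{i+1}|\le\theta|\delta_i|$, and that

$$\varepsilon_{i+1}\le C|\delta_i|. \tag{2.8}$$

Part (a) follows by induction. In part (b) we have $\delta_i/t_i\to-\gamma$ and $\delta_{i+1}/t_i\to1-\gamma$. If $\gamma=0$ then $|\delta_{i+1}/\delta_i|\to\infty$, which is impossible. So the ratio tends to $1-1/\gamma$, and this number has modulus at most 1. ∎

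By (2.7), the induction in part (a) also covers tolerances $\tau^{(i)}\le C\|r^{(i)}\|^\alpha$ with $\alpha>0$. In the situation of part (b), (2.8) holds for large $i$, so the order of the run may be computed from $|\delta_i|$ in place of $\varepsilon_i$.

## 3 The Possible Orders of Convergence.

Define the scalars

$$\mu_j=f^HK^{j-1}x_1,\qquad j=1,2,\dots \tag{3.1}$$

Since $c^HK=0$, these are

$$\mu_1=1-\gamma,\qquad \mu_j=-u_1^HZ_1(RZ_1)^{j-1}x_1\quad(j\ge2).$$

The *index* of $Z_1$ is the least $m$ with $\mu_m\ne0$, or $\infty$ if there is none. By the Cayley–Hamilton theorem, a finite index is at most $n$. The next lemma is the main step of the paper.

**Lemma 3.1.** *Let $1\le m\le n$ and $\mu_1=\dots=\mu_{m-1}=0$. Suppose that steps $i,\dots,i+m-1$ are defined and start from points of $\mathcal B$ with $\lambda\neq\lambda_1$. Then, for $0\le k\le m-1$,*

$$\delta_{i+k+1}=t_i\cdots t_{i+k}\,f^HK^kx^{(i)}+\sum_{j=0}^kO\big(|t_{i+j}\cdots t_{i+k}|\,\zeta_{i+j}\big). \tag{3.2}$$

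*If the solves are exact, then*

$$\delta_{i+m}=t_it_{i+1}\cdots t_{i+m-1}\big(\mu_m+O(\varepsilon_i)\big). \tag{3.3}$$

*Proof.* Applying (2.4) $k$ times gives

$$x^{(i+k)}=\sum_{j=0}^{k-1}t_{i+k-j}\cdots t_{i+k-1}K^jx_1+t_i\cdots t_{i+k-1}K^kx^{(i)}+\sum_{j=0}^{k-1}O\big(|t_{i+j}\cdots t_{i+k-1}|\,\zeta_{i+j}\big),$$

where empty products equal 1. The functional $f^H$ annihilates the first sum, because $\mu_1=\dots=\mu_k=0$. Substitution in (2.6) proves (3.2).

For exact solves $\zeta_{i+j}=|\delta_{i+j}|$. Put

$$\eta_k=\frac{\delta_{i+k}}{t_i\cdots t_{i+k-1}},\qquad\text{so that }\eta_0=\delta_i.$$

Dividing (3.2) by $t_i\cdots t_{i+k}$, we obtain

$$\eta_{k+1}=f^HK^kx^{(i)}+O(|\eta_0|+\dots+|\eta_k|),\qquad0\le k\le m-1. \tag{3.4}$$

Now $f^HK^kx^{(i)}=\mu_{k+1}+O(\varepsilon_i)$. By induction $\eta_0,\dots,\eta_{m-1}$ are all $O(\varepsilon_i)$. The case $k=m-1$ then gives $\eta_m=\mu_m+O(\varepsilon_i)$. ∎

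**Theorem 3.2 (Classification of orders).** *Let $(x_1,\lambda_1)$ be algebraically simple, let $Z$ satisfy (2.1), and let $m$ be the index of $Z_1$. Every convergent run of Algorithm 2.1 with exact solves behaves as follows.*

a) *If $m=1$, then $\delta_{i+1}/\delta_i\to1-1/\gamma\ne0$, and the order is 1.*

b) *If $2\le m\le n$, then the order is $\phi_m$. More precisely,*

$$\frac{\delta_{i+m}}{\delta_i\delta_{i+1}\cdots\delta_{i+m-1}}\to(-1)^m\mu_m,\qquad
\frac{|\delta_{i+1}|}{|\delta_i|^{\phi_m}}\to|\mu_m|^{(\phi_m-1)/(m-1)}, \tag{3.5}$$

*and $(x^{(i+1)}-x_1)/\delta_i\to-Kx_1\ne0$.*

c) *If $m=\infty$, then $\varepsilon_i\le C\theta^{2^i}$ for some $\theta\in(0,1)$, and the order is at least 2.*

*Proof.* In case (a) the limit is given by Corollary 2.2, and it is nonzero because $\gamma\ne1$. Hence $\log|\delta_i|=O(i)$, and the order is 1.

In the other two cases $\gamma=1$, so (2.5) gives $t_i/\delta_i\to-1$.

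In case (b), the first limit in (3.5) now follows from (3.3). Put

$$\ell_i=\log|\delta_i|+\frac{\log|\mu_m|}{m-1}.$$

Then $\ell_{i+m}=\ell_i+\dots+\ell_{i+m-1}+o(1)$, and Lemma A.2 gives $\ell_{i+1}-\phi_m\ell_i\to0$. This is the second limit in (3.5), and it implies that the order is $\phi_m$. The limit for the eigenvector comes from (2.4). It is nonzero because $\mu_m=f^HK^{m-2}(Kx_1)\ne0$.

In case (c), let $\mathcal N=\operatorname{span}\{x_1,Kx_1,K^2x_1,\dots\}$. This space contains $x_1$, is invariant under $K$, and is annihilated by $f^H$. Put

$$\rho_i=|\delta_i|+\operatorname{dist}(x^{(i)},\mathcal N).$$

By (2.4) and (2.6), $\rho_{i+1}\le C|t_i|\rho_i\le C'\rho_i^2$ for large $i$. Since $\rho_i\to0$, the claim follows from (2.8). ∎

The quadratically convergent methods of [5] satisfy the tuning condition $Z_1x_1=Mx_1$. This gives $\mu_1=0$ and $Kx_1=0$, so the index is infinite. Tuning is not necessary for order 2, since the index is also infinite whenever $u_1^HZ_1=c^H$.

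Theorem 3.2 says nothing about iterations that terminate. For a finite index these are exceptional.

**Corollary 3.3.** *Let the solves be exact, let the index $m$ be finite, and let $\operatorname{Re}\gamma>1/2$ (which is automatic if $m\ge2$). Then there are convergent runs starting arbitrarily close to $(x_1,\lambda_1)$. If $Z$ is holomorphic, almost every close enough starting guess gives a convergent run.*

*Proof.* Start close to the solution. By Corollary 2.2 and (3.3), the iteration cannot terminate once $\delta_0,\dots,\delta_{m-1}$ are nonzero. This settles the case $m=1$.

For $m\ge2$, the vectors $Kx_1,\dots,K^{m-1}x_1$ lie in $c^\perp$. The matrix with entries

$$f^HK^k(K^lx_1)=\mu_{k+l+1},\qquad0\le k\le m-2,\quad1\le l\le m-1,$$

is anti-triangular with $\mu_m$ on its anti-diagonal, so it is nonsingular. For small $s>0$ we can therefore choose a normalised $x^{(0)}=x_1+O(s)$ with

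$$f^HK^kx^{(0)}=s^{m-1-k},\qquad 0\le k\le m-2.$$

Take $\delta_0=s^m$. Then (3.4), applied one step at a time, gives $\eta_k=s^{m-k}(1+O(s))\ne0$ for $k\le m-1$, as required.

If $Z$ is holomorphic, the exact formulae of Lemma 2.1 extend the iteration holomorphically to $\lambda=\lambda_1$, and the extension maps this hyperplane to the solution. The terminating starting guesses are then the zeros of the holomorphic function $\delta_{m-1}$. We have just seen that this function is not identically zero, so its zeros form a null set. ∎

### 3.1 Every listed order is attained

The next theorem completes the proof of (1.2).

**Theorem 3.4.** *Fix any pencil of size $n\ge2$, any algebraically simple eigenpair, and any $c$ with $c^Hx_1=1$.*

a) *Let $1\le m\le n$. Every matrix $Z_0$ with $Z_0x_1=Mx_1$ is a limit of matrices of index $m$. In particular, if $\lambda_1\ne0$, there are matrices $P$ arbitrarily close to $A$ for which $Z(\lambda)=P/\lambda$, with exact solves, gives order $\phi_m$ from almost every close enough starting guess.*

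b) *For every real $p\ge2$ there is a locally Lipschitz $Z$ for which exact solves give convergent runs of order $p$.*

c) *For every integer $s\ge1$ there is a matrix polynomial $Z$, with $Z_1$ nonsingular, for which exact solves give convergent runs whose order is the positive root $p_{n,s}$ of*
$$p^n=p^{n-1}+\dots+p+1+s.$$
*As $n$ and $s$ vary, the numbers $p_{n,s}$ are dense in $[2,\infty)$.*

*Proof.* (a) By (2.2), the map $b\mapsto(Rb,u_1^Hb)$ is an isomorphism from $\mathbb C^n$ onto $c^\perp\times\mathbb C$. So we may prescribe the linear map $K:\mathbb C^n\to c^\perp$ and the functional $f^H$ freely, and $Z_1$ depends continuously on them. For $Z_0$ we have $Kx_1=0$ and $f^Hx_1=0$.

First perturb the restrictions of $K$ and $f^H$ to $c^\perp$ so that $f^H,f^HK,\dots,f^HK^{n-2}$ are linearly independent on $c^\perp$. An arbitrarily small perturbation suffices. Indeed, the relevant determinant is a polynomial in the entries, and it is nonzero for a shift matrix and a suitable coordinate functional.

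With $v=Kx_1\in c^\perp$ we have

$$(\mu_1,\dots,\mu_n)=(f^Hx_1,\ f^Hv,\ f^HKv,\ \dots,\ f^HK^{n-2}v).$$

Arbitrarily small choices of $f^Hx_1$ and $v$ make this a nonzero multiple of the $m$th unit vector. For the last assertion take $Z_0=A/\lambda_1$ and $P=\lambda_1Z_1$. Then $\gamma$ is close to 1, and Corollary 3.3 and Theorem 3.2 apply.

(b) Take $Z(\lambda)=(1+|\lambda-\lambda_1|^{p-1})M$ and $x^{(0)}=x_1$. Then $x^{(i)}=x_1$ for all $i$, and $|\delta_{i+1}|=|\delta_i|^p/(1+|\delta_i|^{p-1})$.

(c) Choose a basis $v_1,\dots,v_{n-1}$ of $c^\perp$. For $c^Hx=1$ and $\delta=\lambda-\lambda_1$, define coordinates $\xi_j$ by

$$x=x_1+\delta v_{n-1}+\sum_{j=1}^{n-1}\xi_jv_j,$$

and use the right hand side

$$b=(A-\lambda M)v+(1-\xi_1)Mx_1,\qquad v=\sum_{j=1}^{n-2}\xi_{j+1}v_j+(\xi_1+\delta^s)v_{n-1}.$$

This is affine in $x$ and polynomial in $\lambda$, so on the hyperplane $c^Hx=1$ it equals $Z(\lambda)x$ for a matrix polynomial $Z$. By (2.2), $R(\lambda)b=v$ and $g(\lambda)b=1-\xi_1$.

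At $\delta=0$ we have $Z_1x_1=Mx_1\ne0$ and $Kx_1=0$, while $K$ permutes the $v_j$ cyclically. The kernel of $K=RZ_1$ is thus spanned by $x_1$, and so $Z_1$ is nonsingular. Also $\gamma=1$.

By Lemma 2.1, one step of the iteration reads

$$\delta'=t\xi_1,\qquad\xi_j'=t\xi_{j+1}\quad(j\le n-2),\qquad\xi_{n-1}'=t\delta^s.$$

A close enough start with all coordinates nonzero therefore gives a convergent run, and

$$\delta_{i+n}=t_i\cdots t_{i+n-1}\,\delta_i^s,\qquad t_i/\delta_i\to-1.$$

Both parts of Lemma A.1, applied to $-\log|\delta_i|$, show that the order is $p_{n,s}$.

Finally, $p_{n,s}$ solves $h_n(p)=s$, where $h_n(p)=(p^n(p-2)+1)/(p-1)$. If $2<p<p'$, then $h_n(p)>0$ and $h_n(p')-h_n(p)\to\infty$ as $n\to\infty$. So for large $n$ the function $h_n$ takes a positive integer value in $(p,p')$. ∎

### 3.2 Other right hand sides and other shifts

The gaps in (1.2) are not caused by the linearity of the right hand side in $x$, nor by the Newton update in step (3). Consider a right hand side satisfying

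$$b(x,\lambda)=Z_1x+O\big(|\lambda-\lambda_1|+\|x-x_1\|^2\big)\qquad(c^Hx=1) \tag{3.6}$$

for some matrix $Z_1$. By Taylor's theorem, every holomorphic $b$ has this form, and so does every $C^2$ function $b$ in real arithmetic. Consider also a Rayleigh quotient

$$\varrho(x)=\frac{w(x)^HAx}{w(x)^HMx},$$

where $w$ is Lipschitz and $w(x_1)^HMx_1\ne0$. The choice $w(x)=Mx$ is an example.

**Corollary 3.5.** *Use exact solves with a right hand side (3.6) for which $\gamma=u_1^HZ_1x_1\ne0$. Either keep step (3), or replace it by $\lambda^{(i+1)}=\varrho(x^{(i+1)})$. Then the order of every convergent run lies in $\{\phi_1,\dots,\phi_n\}\cup[2,\infty]$.*

*Proof.* Relations (2.4) and (2.5) do not involve step (3), and they hold with $\zeta_i=|\delta_i|+\|x^{(i)}-x_1\|^2$. They give

$$t_i/\delta_i\to-1/\gamma,\qquad\|x^{(i+1)}-x_1\|^2=O(|t_i\delta_i|). \tag{3.7}$$

If step (3) is kept, (2.6) holds as before. Otherwise we use

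$$\varrho(x)-\lambda_1=h^H(x-x_1)+O(\|x-x_1\|^2),\qquad h^H=\frac{w(x_1)^H(A-\lambda_1M)}{w(x_1)^HMx_1}.$$

Together with (2.4) and (3.7), this gives $\delta_{i+1}=t_i(f^Hx^{(i)}+O(\zeta_i))$ with $f^H$ redefined as $h^HK$. In either case define the $\mu_j$ and the index $m$ by (3.1). The estimate (2.8) still holds.

Let $m$ be finite. Then (3.2) is unchanged, and (3.4) acquires additional terms of size

$$\|x^{(i+j)}-x_1\|^2/|t_i\cdots t_{i+j-1}|,\qquad0\le j\le k.$$

These are $O(\varepsilon_i)$ for $j=0$ and, by (3.7), $O(|\eta_{j-1}|)$ for $j\ge1$. Hence (3.3) remains true, and

$$\delta_{i+m}/(\delta_i\cdots\delta_{i+m-1})\to\mu_m/(-\gamma)^m\ne0.$$

As in Theorem 3.2, the order is $\phi_m$.

If $m=\infty$, add $\|x^{(i)}-x_1\|^2$ to the quantity $\rho_i$ in the proof of Theorem 3.2. By (3.7) we again have $\rho_{i+1}=O(\rho_i^2)$. ∎

### 3.3 Inexact solves

We return to Algorithm 2.1, and let the tolerance follow a power of the eigenvalue residual:

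$$\tau^{(i)}=C_0\|r^{(i)}\|^\alpha,\qquad C_0>0,\quad\alpha>0. \tag{3.8}$$

For an index $2\le m\le n$ the eigenvector lags one step behind the eigenvalue, so $\|r^{(i)}\|$ has the size of $|\delta_{i-1}|$. This determines the exponent that is needed.

**Theorem 3.6 (Sharp tolerance).** *Let $2\le m\le n$, assume (3.8), and put $q=\frac12(1+\sqrt{1+4\alpha})$.*

a) *If the index is at least $m$, every convergent run has order at least $\min\{\phi_m,q\}$.*

b) *If the index equals $m$, some convergent run with solves meeting the tolerance has order exactly $\min\{\phi_m,q\}$.*

*Thus, for index $m$, order at least $\phi_m$ is guaranteed if and only if $\alpha\ge\phi_m(\phi_m-1)$.*

*Proof.* (a) By (2.5), (2.7) and (2.8), we have $t_i/\delta_i\to-1$ and $\tau^{(i)}=O(|\delta_{i-1}|^\alpha)$. Take $k=m-1$ in (3.2) and shift the index. For large $i$, this bounds $|\delta_i|$ by a constant times the largest of the products

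$$|\delta_{i-1}\cdots\delta_{i-m}|,\qquad|\delta_{i-1}\cdots\delta_{i-l}|\,|\delta_{i-l}|,\qquad|\delta_{i-1}\cdots\delta_{i-l}|\,|\delta_{i-l-1}|^\alpha\qquad(1\le l\le m).$$

Let $p=\min\{\phi_m,q\}\in(1,2)$, and put

$$S_l=p^{-1}+\dots+p^{-l}=\frac{1-p^{-l}}{p-1}.$$

In the sense of Lemma A.1, the three kinds of product have weights $S_m$, $S_l+p^{-l}$ and $S_l+\alpha p^{-l-1}$. The first is at least 1 because $p\le\phi_m$, and the second is at least 1 because $p\le2$.

Since $\alpha=q(q-1)\ge p(p-1)$, the third weight is at least $S_l+(p-1)p^{-l}$. This equals 1 for $l=1$, and it increases by $p^{-l-1}(1-(p-1)^2)>0$ on passing from $l$ to $l+1$. So all weights are at least 1, and Lemma A.1(a) applies to $-\log|\delta_i|$.

(b) If $q\ge\phi_m$, use exact solves and Corollary 3.3. Otherwise take

$$b^{(i)}=Z(\lambda^{(i)})x^{(i)}\pm s_iMx_1,\qquad s_i=C_1\|r^{(i)}\|^\alpha.$$

Since $Z_1x_1\ne0$, this meets the tolerance near the solution if $C_1>0$ is small. By (2.2), $g(\lambda)Mx_1=1$. So (2.6) shows that one of the two signs gives $|\delta_{i+1}|\ge|t_i|s_i>0$, and we choose that sign.

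A close enough start then gives a convergent run. Since $Kx_1\ne0$, (2.4) and (2.7) show that $\|r^{(i)}\|\ge C^{-1}|\delta_{i-1}|$ for large $i$. Hence

$$|\delta_{i+1}|\ge C^{-1}|\delta_i|\,|\delta_{i-1}|^\alpha,$$

with a new constant $C$. By Lemma A.1(b) the order is at most $q$, and by part (a) it equals $q$. ∎

For $m=2,3,4$ the critical exponents are $1$, $1.54\ldots$ and $1.78\ldots$. The rule $\tau^{(i)}=O(\|r^{(i)}\|)$ of [5] is therefore exactly what is needed for order $\phi_2$.

### 3.4 Examples

The first example attains the largest intermediate order in each dimension.

**Example 3.1.** *Let $A$ be the periodic second difference matrix with stencil $(-1,2,-1)$ on $n\ge3$ points. Take $M=I$, $\lambda_1=0$, $x_1=(1,\dots,1)^T$ and $c=u_1=x_1/n$. Let $Z=I+sD$, where $s\ne0$ and $D=\operatorname{diag}(e^{2\pi\mathrm ij/n})_{j=1}^n$.*

The Fourier modes $v_l=D^lx_1$ satisfy $Av_l=a_lv_l$ with $a_l=4\sin^2(\pi l/n)$. Hence $Rv_0=0$ and $Rv_l=v_l/a_l$ for $1\le l<n$. For $1\le j<n$, the vector $K^jx_1$ is a combination of $v_1,\dots,v_j$ in which $v_j$ has coefficient $s^j/(a_1\cdots a_j)$.

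The functional $f^H=-sc^HD$ vanishes on $v_0,\dots,v_{n-2}$ and equals $-s$ on $v_{n-1}$. Since $a_1\cdots a_{n-1}=n^2$, the index is $n$ and $\mu_n=-s^n/n^2$. The order is $\phi_n$ for every $s\ne0$, however large or small.

The second example shows that the eigenvalue must be assumed simple.

**Example 3.2.** *Let $A=\operatorname{diag}(0,0,1)$, $M=I$ and $c=x_1=(1,0,0)^T$. Let $Z$ be the nonsingular constant matrix that maps $x=(1,a,b)^T$ to $(1+a,b,1)^T$.*

An exact step is

$$\lambda'=\frac{\lambda a}{1+a},\qquad a'=\frac b{1+a},\qquad b'=\frac{-\lambda}{(1+a)(1-\lambda)}.$$

The linearisation at the origin is nilpotent, so a close start with nonzero coordinates converges without terminating. Moreover $\lambda^{(i+3)}/(\lambda^{(i+2)}\lambda^{(i)})\to-1$. By Lemma A.1 the order is the root $1.465\ldots$ of $p^3=p^2+1$, which lies in the first gap of (1.2).

## 4 Preconditioned Iterative Solvers.

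We now take $Z(\lambda)$ to be a scalar multiple of a fixed, untuned preconditioner $P$.

### 4.1 Incomplete factorisations and splittings

Let $\lambda_1\ne0$ and $Z(\lambda)=P/\lambda$, as in [5, (4.9)]. Then

$$\gamma=\frac{u_1^HPx_1}{u_1^HAx_1}. \tag{4.1}$$

The hypotheses of [5, Corollary 4.1] require $\|J(\lambda_1)^{-1}\|\,\|(A-P)x_1\|<|\lambda_1|$, in the norm used there. This is a severe restriction when $P$ is crude or $\lambda_1$ is poorly separated. In two standard situations it can be dropped.

**Corollary 4.1.** *Let $Z(\lambda)=P/\lambda$. Then $\operatorname{Re}\gamma>1/2$, so that Algorithm 2.1 is locally convergent in the sense of Corollary 2.2(a), in each of the following cases.*

a) *$A$ is Hermitian positive definite, $M$ is Hermitian, $P+P^H-A$ is positive definite, and $\lambda_1$ is any simple finite eigenvalue.*

b) *$A$ is an irreducible nonsingular M-matrix, $M$ is entrywise nonnegative with positive diagonal, $\lambda_1$ is the eigenvalue of smallest modulus, and $P\ge A$ entrywise. In this case the index is 1 unless $P=A$.*

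*Proof.* In case (a), $\lambda_1$ is real and nonzero, and $u_1$ is a multiple of $x_1$. So

$$2\operatorname{Re}\gamma=\frac{x_1^H(P+P^H)x_1}{x_1^HAx_1}>1.$$

In case (b), the matrices $A^{-1}M$ and $MA^{-1}$ are entrywise positive. By Perron's theorem, $\lambda_1$ is simple and positive, with positive right and left eigenvectors. The quotient (4.1) does not depend on their scaling. Hence $\gamma\ge1$, with equality only if $P=A$. ∎

For an M-matrix, the incomplete LU factorisation with any off-diagonal zero pattern exists and satisfies $LU\ge A$ [9]. Part (b) therefore applies however many entries are dropped. When $\tau^{(i)}\to0$ the convergence factor is $s/(1+s)$, where $s=u_1^H(P-A)x_1/\lambda_1$. It is nearly proportional to the factorisation error when that error is small, and it always stays below 1. This is consistent with the slopes reported in [5, Table 4.1].

### 4.2 Rescaling an SOR preconditioner

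Index $m$ requires $m-1$ equations to hold, so the intermediate orders are not generic. However, the first equation, $\gamma=1$, only fixes the scalar in front of $P$. For a classical family of preconditioners, the right scalar can be written down without knowing the eigenpair.

Let $M=I$ and $A=dI+L+U$, with $L$ strictly lower triangular and $U$ strictly upper triangular. Assume that $A$ is consistently ordered [14]. The ordering vector then defines a diagonal matrix $\Gamma$ with

$$\Gamma L-L\Gamma=L,\qquad\Gamma U-U\Gamma=-U. \tag{4.2}$$

No symmetry is assumed.

**Theorem 4.2.** *Assume (4.2), let $\omega\neq0$, and let $\lambda_1$ be any algebraically simple eigenvalue of $A$. Put*

$$P=\frac d\omega I+L,\qquad\sigma(\lambda)=\lambda+\frac{2-\omega}{\omega}\,d,\qquad Z(\lambda)=\frac{2}{\sigma(\lambda)}P,$$

*and suppose that $\sigma_1=\sigma(\lambda_1)\ne0$. Then $\mu_1=0$ and*

$$\mu_2=\frac{(u_1-c)^H\Gamma x_1}{\sigma_1}+\frac{d-\lambda_1}{2\sigma_1^2}. \tag{4.3}$$

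*With $\tau^{(i)}=O(\|r^{(i)}\|)$, Algorithm 2.1 is locally convergent and every convergent run has order at least $\phi_2$. If $\mu_2\ne0$ and the solves are exact, the order equals $\phi_2$.*

*Proof.* Let $S=A-\lambda_1I$. By (4.2), $\Gamma S-S\Gamma=L-U$, and so

$$Z_1=I+\sigma_1^{-1}(S+\Gamma S-S\Gamma).$$

Since $Sx_1=0$ and $u_1^HS=0$, it follows that

$$Z_1x_1=x_1-\sigma_1^{-1}S\Gamma x_1,\qquad u_1^HZ_1=u_1^H+\sigma_1^{-1}u_1^H\Gamma S.$$

Thus $\gamma=1$ and $Kx_1=-\sigma_1^{-1}\big(\Gamma x_1-(c^H\Gamma x_1)x_1\big)$. Hence

$$\mu_2=-u_1^HZ_1Kx_1=\sigma_1^{-1}(u_1-c)^H\Gamma x_1+\sigma_1^{-2}u_1^H\Gamma S\Gamma x_1.$$

A second use of (4.2) gives $\Gamma^2S-2\Gamma S\Gamma+S\Gamma^2=L+U=A-dI$. Multiplying by $u_1^H$ and $x_1$, we find $u_1^H\Gamma S\Gamma x_1=(d-\lambda_1)/2$. This proves (4.3). The remaining claims follow from Corollary 2.2 and Theorems 3.2 and 3.6. ∎

**Example 4.1.** *Take the problem of [5, Example 3.1]: central differences for $-\Delta u+5u_x+5u_y$ on the unit square, with Dirichlet conditions and $32\times32$ interior points, ordered lexicographically. Here $d=4356$ and the smallest eigenvalue is $\lambda_1\approx32.19$. Use the Gauss–Seidel preconditioner ($\omega=1$), and let $c$ be the coordinate vector of any grid point $(j_0,k_0)$.*

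With the scaling $Z=P/\lambda$ we get $\gamma=(d+\lambda_1)/(2\lambda_1)$. The convergence is then linear, with factor $(d-\lambda_1)/(d+\lambda_1)\approx0.985$.

Now use $Z=2P/(\lambda+d)$. The entry of $\Gamma$ at the point $(j,k)$ is $j+k$. The products of corresponding entries of $u_1$ and $x_1$ sum to 1 and are proportional to $\sin^2(j\pi/33)\sin^2(k\pi/33)$. By symmetry $u_1^H\Gamma x_1=33$, so (4.3) becomes

$$\sigma_1\mu_2=33-j_0-k_0+\frac{d-\lambda_1}{2(d+\lambda_1)}.$$

The last term lies in $(0,\frac12)$ and the rest is an integer, so $\mu_2\ne0$. With exact solves, changing one scalar has turned a linear rate of $0.985$ into convergence of order exactly $\phi_2$.

The smallest instance of Theorem 4.2 can be followed by hand.

**Example 4.2.** *Let $A=\begin{bmatrix}2&-1\\-1&2\end{bmatrix}$, $\lambda_1=1$, $\omega=1$ and $c=(1,0)^T$. With $\Gamma=\operatorname{diag}(1,2)$, formula (4.3) gives $\mu_2=2/9$.*

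For $x=(1,1+e)^T$ and $\lambda=1+\delta$, direct elimination shows that an exact step is

$$\delta'=\frac{\delta(4e-3\delta+\delta^2)}{2(3-2\delta+2e)},\qquad e'=\frac{\delta(1-2e)}{3-2\delta+2e}.$$

Table 4.1 lists the iterates of this recurrence from $\delta=0.1$, $e=0$. The ratios approach $2/9$, as (3.5) predicts.

*Table 4.1: Eigenvalue errors for Example 4.2.*

| $i$ | $\delta_i$ | $\delta_i/(\delta_{i-1}\delta_{i-2})$ |
|---|---|---|
| 0 | $1.000\times10^{-1}$ | |
| 1 | $-5.179\times10^{-3}$ | |
| 2 | $-1.331\times10^{-4}$ | 0.2570 |
| 3 | $1.297\times10^{-7}$ | 0.1882 |
| 4 | $-3.861\times10^{-12}$ | 0.2236 |
| 5 | $-1.113\times10^{-19}$ | 0.2223 |

## 5 Conclusions.

At an algebraically simple eigenvalue, inverse iteration with exact solves and a Lipschitz modified right hand side can have only $n$ orders below 2, namely $\phi_1,\dots,\phi_n$. The first nonzero scalar among $\mu_1,\dots,\mu_n$ selects the order and gives the error constant, and the order is at least 2 precisely when they all vanish. Every case occurs for every such eigenpair. For $2\le m\le n$, inexact solves with tolerance proportional to $\|r^{(i)}\|^\alpha$ are guaranteed to retain the order $\phi_m$ precisely when $\alpha\ge\phi_m(\phi_m-1)$.

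For preconditioned solves, local convergence is governed by the scalar $\gamma$ rather than by the size of $A-P$, and a suitable scaling of an untuned preconditioner already gives order at least $\phi_2$. These results concern the outer iteration. We have not compared the total inner cost of the rescaled method with that of a tuned preconditioner.

## A Two Facts about Recurrences.

Both lemmas are standard in substance (see [10, Section 9.2] and [13]). We include proofs of the forms used above. For $p>1$, the *weight* of a vector $a=(a_1,\dots,a_N)$ with nonnegative entries is $\sum_ja_jp^{-j}$.

**Lemma A.1.** *Let $\ell_i\to+\infty$, $p>1$ and $C\ge0$.*

a) *Let $\mathcal A$ be a finite set of vectors of weight at least 1. If $\ell_i\ge\min_{a\in\mathcal A}\sum_ja_j\ell_{i-j}-C$ for large $i$, then $\liminf\ell_i/p^i>0$.*

b) *Let $a$ have weight 1. If $\ell_i\le\sum_ja_j\ell_{i-j}+C$ for large $i$, then $\ell_i=O(p^i)$.*

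*Proof.* A vector of weight at least 1 has $\sum_ja_j\ge p$. We can therefore remove the constant $C$ by replacing $\ell_i$ with $\ell_i-C/(p-1)$ in (a), and with $\ell_i+C/(p-1)$ in (b). Take $N$ consecutive large indices. On these, $\ell_i\ge\beta p^i$ in case (a), and $\ell_i\le\beta p^i$ in case (b), for some $\beta>0$. By induction the same inequality holds at all later indices. ∎

**Lemma A.2.** *If $m\ge2$ and $\ell_{i+m}=\ell_i+\dots+\ell_{i+m-1}+o(1)$, then $\ell_{i+1}-\phi_m\ell_i\to0$.*

*Proof.* We have the factorisation

$$p^m-p^{m-1}-\dots-1=(p-\phi_m)\sum_{j=0}^{m-1}\beta_jp^j,\qquad\beta_j=\phi_m^{-1}+\dots+\phi_m^{-j-1}.$$

The $\beta_j$ are positive and strictly increasing. By the Eneström–Kakeya theorem, the zeros of the second factor have modulus at most $\max_j\beta_j/\beta_{j+1}<1$. The sequence $w_i=\ell_{i+1}-\phi_m\ell_i$ satisfies $\sum_j\beta_jw_{i+j}=o(1)$. The companion matrix of this recurrence has spectral radius less than 1, so $w_i\to0$. ∎
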